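\documentclass{llncs}
\usepackage{amsmath,amssymb}
\spnewtheorem{observation}{Observation}{\bfseries}{\itshape}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\lev}{\mathrm{lev}}
\newcommand{\per}{\mathrm{per}}
\newcommand{\lcm}{\mathrm{lcm}}
\newcommand{\Sum}{\mathrm{Sum}}

\begin{document}

\title{A Family of Pseudo-Boolean Equalities for Which Small Primes Give an Asymptotically Optimal Decomposition into Read-Once Decision Diagrams}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Optimal Decompositions of PB-Equalities}
\institute{}
\maketitle

\begin{abstract}
Aavani, Mitchell and Ternovska translate a Pseudo-Boolean equality with $n$ variables and coefficient sum $S$ into CNF by replacing it with congruences modulo the first primes and encoding a decision diagram for each. The largest diagram has about $n\ln S$ nodes, and together they have about $n\ln^2S/(2\ln\ln S)$.

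We show that in the worst case neither number can be improved, even in the leading constant, by any way of writing the equality as a conjunction of read-once decision diagrams over its own variables. The diagrams may compute arbitrary functions in arbitrary variable orders. For the bound on the largest one, we assume that there are at most $\exp(\ln^5S)$ of them. The bounds hold for $x_1+\dots+x_n=\lfloor n/2\rfloor$ and, for each $A$ between $n$ and $\exp(n^{1/1000})$, for an equality with coefficients in $[A,2A]$.

The bound on the total size also holds for nondeterministic (syntactic) read-once branching programs. The smallest such program for $x_1+\dots+x_n\ne\lfloor n/2\rfloor$ has $(\frac12+o(1))\,n\ln^2n/\ln\ln n$ nodes.
\end{abstract}

\section{Introduction}

A Pseudo-Boolean equality (PB-equality) is a constraint
\[
Q:\ \sum_{i=1}^n a_ix_i=b
\]
on Boolean variables. We take the coefficients to be positive integers and write $S$ for their sum. A common way to hand $Q$ to a SAT solver is to build a decision diagram for it and to introduce one auxiliary variable per node. Unit propagation can be made complete on the resulting clauses, but the diagram may be exponentially large.

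Aavani, Mitchell and Ternovska~\cite{AMT} avoid this growth by using several small diagrams. They replace $Q$ with the PBMod-constraints
\[
Q[M]:\ \sum_{i=1}^n a_ix_i\equiv b\pmod M,
\]
where $M$ runs through the first primes until their product exceeds $S$. Dynamic programming gives a diagram with at most $nM$ nodes for $Q[M]$. The primes go up to about $\ln S$, and their sum is about
\[
\Lambda=\frac{\ln^2S}{2\ln\ln S}.
\]
So the translation has about $n\Lambda$ auxiliary variables (Proposition~3 and Theorem~2 of~\cite{AMT} give the corresponding estimates).

Those authors point out that many other sets of moduli could be used. In fact the parts need not be congruences. A part could count approximately, look at only some of the variables, or choose a modulus after reading a few bits. Each part could also have its own variable order. We ask how much can be saved when the parts are arbitrary read-once diagrams.

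In the worst case, asymptotically nothing can be saved. Let $Q$ be the constraint $x_1+\dots+x_n=\lfloor n/2\rfloor$, or the equality with coefficients in $[A,2A]$ that we construct for each $n\le A\le\exp(n^{1/1000})$. We prove the following.
\begin{enumerate}
\item Read-once diagrams whose conjunction is $Q$ have at least $(1-o(1))n\Lambda$ nodes in total. So does every nondeterministic read-once program for the negation of $Q$ (Theorem~\ref{thm:total}).
\item If there are at most $\exp(\ln^5S)$ diagrams, one of them has at least $(1-o(1))n\ln S$ nodes. In particular, polynomially many diagrams of width $0.99\ln S$ do not suffice (Theorem~\ref{thm:largest}).
\item For $2\le M\le0.99\Lambda$, the best way to decompose $Q[M]$ is, up to a factor $1+o(1)$, to factor $M$ into prime powers (Theorem~\ref{thm:mod}).
\end{enumerate}
All three follow from one statement, Theorem~\ref{thm:main}. Suppose that a read-once program with $N\le n\ln^2S$ nodes recognizes some of the non-solutions of $Q$ and no solution. Then congruences whose diagrams have $(1+o(1))N$ nodes in total rule out the same assignments, apart from a set of very small probability under each nearly uniform product distribution.

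These are lower bounds for decompositions into diagrams, and not for all CNF translations. A network of adders, for instance, has size $O(n\log S)$.

Section~2 gives the definitions. Section~3 constructs the constraints and states the main theorem, and Section~4 proves it. Section~5 reviews earlier work, and Section~6 derives the three lower bounds. Two Fourier calculations are left to the appendix.

\section{Background}

\subsection{Notations}

We identify a variable with its index in $[n]=\{1,\dots,n\}$. The restriction of an assignment $x$ to $I\subseteq[n]$ is $x_I$. For an assignment $y$ to $I$ we put $a\cdot y=\sum_{i\in I}a_iy_i$. The distance from a real number $\alpha$ to the nearest integer is $\|\alpha\|$.

We use Hoeffding's inequality~\cite{Hoe} in the following form. A sum of $k$ independent random variables with values in $[0,c]$ is at distance at least $\delta$ from its mean with probability at most $2\exp(-2\delta^2/(kc^2))$.

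\subsection{Cost of a Modulus}

For $L=\prod_pp^{e_p}$, let $\ell(L)=\sum_{p\mid L}p^{e_p}$. Then $\ell(L)\le L$ and $\ell(\lcm(L,L'))\le\ell(L)+\ell(L')$. Also $\ell(L)\le\ell(L')$ whenever $L$ divides $L'$. Landau's theorem~\cite{Lan} states that, as $y\to\infty$,
\begin{equation}\label{eq:landau}
\max\{\ln L:\ \ell(L)\le y\}=(1+o(1))\sqrt{y\ln y}.
\end{equation}
By the prime number theorem, $\ln\lcm(1,\dots,\lfloor y\rfloor)$ and $\sum_{p\le y}\ln p$ are both $(1+o(1))y$, and $\sum_{p\le y}p=(1+o(1))y^2/(2\ln y)$.

\subsection{Decompositions}

A \emph{diagram} is a binary decision diagram in which no path tests a variable twice. Different paths may use different orders and may omit variables. The \emph{size} of a diagram is its number of inner nodes. Its \emph{width} is the largest number of nodes that test the same variable.

\begin{definition}
A \emph{decomposition} of a constraint on $x_1,\dots,x_n$ is a list of diagrams on these variables whose conjunction is equivalent to the constraint.
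\end{definition}

The next proposition restates the construction of~\cite{AMT}.

\begin{proposition}\label{prop:upper}
Every constraint $Q[M]$ has a decomposition of total size at most $n\ell(M)$. Every PB-equality with $0\le b\le S$ has a decomposition of total size at most $(1+o(1))n\Lambda$ into at most $\log_2S+1$ diagrams, each of width at most $(1+o(1))\ln S$.
\end{proposition}

\begin{proof}
Storing the partial sum modulo $q$ gives a diagram of width at most $q$ for $Q[q]$. For the first claim, let $q$ run through the maximal prime powers dividing $M$. For the second, let it run through the first primes until their product exceeds $S\ge|a\cdot x-b|$, and apply the estimates above. \qed
\end{proof}

\subsection{Filters}

A \emph{read-once program} is a directed acyclic multigraph with a source and a different sink, in which every node lies on a source--sink path. Each edge is labelled with a literal, and no variable occurs twice on a path. The program \emph{accepts} $x$ if $x$ satisfies all the labels of some source--sink path. These are the nondeterministic syntactic read-once branching programs. We count only their nodes, so allowing unlabelled edges would make no difference.

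\begin{definition}
A \emph{filter} for $Q$ is a read-once program that accepts no solution of $Q$.
\end{definition}

\begin{observation}\label{obs:filter}
A non-constant diagram of size $N$ that is true on all solutions of $Q$ gives a filter with at most $N+1$ nodes, which accepts exactly the assignments that falsify the diagram. A decomposition of total size $N$ of a non-constant constraint gives a read-once program with at most $N+1$ nodes for its negation.
\end{observation}

For the first part, keep the paths from the root to the terminal $0$. For the second, do this in every non-constant diagram, then merge the roots and merge the terminals.

\section{Proposed Method}

We show that the assignments accepted by a small filter almost never satisfy $Q[L]$, for a certain modulus $L$ of small cost. If $L$ is much smaller than $S$, there are many assignments with $a\cdot x=b+L$, and the filter must miss some of them.

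\subsection{The Constraints}

From now on $n$ is sufficiently large, and $A$ is an integer with
\[
A=1\qquad\text{or}\qquad n\le A\le\exp(n^{1/1000}).
\]
All estimates are uniform in $A$. Let $w=\lceil\ln(2nA)\rceil$. Then $w$ tends to infinity with $n$, and $w^{700}\le n$. We use the parameters
\[
m=w^2,\quad d=w^4,\quad F=w^{80},\quad J=F^2,\quad H=w^{330},\quad R=An/w^{335}.
\]
We have not tried to optimize the exponents.

\begin{definition}
A list of integers $c_1,\dots,c_d\in[A,2A]$ is \emph{spread} if the following hold.
\begin{enumerate}
\item[(S1)] No $c_k$ has a prime factor that is at most $J$.
\item[(S2)] Let $K\subseteq[d]$ have $m$ elements, and let $j_k\in[J]$ for $k\in K$. Then there is $q\in\{j_k:k\in K\}$ such that every multiple $\Delta$ of $q$ can be written as $\sum_{k\in K}z_kj_kc_k$ with integers $|z_k|\le|\Delta|/A+H$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:spread}
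A spread list exists. For $A=1$, the list $1,\dots,1$ is spread.
\end{lemma}

The second claim is immediate, since one term of the sum suffices. For $A\ge n$, random primes work (Appendix~\ref{app:spread}).

Fix a spread list, using all ones if $A=1$. Split the variables into \emph{classes} $X_1,\dots,X_d$ of sizes $n_k\in\{\lfloor n/d\rfloor,\lceil n/d\rceil\}$. The constraint $Q_{n,A}$ has $a_i=c_k$ for $i\in X_k$, and $b=\lfloor S/2\rfloor$. Thus $Q_{n,1}$ is $x_1+\dots+x_n=\lfloor n/2\rfloor$. In the rest of the paper $Q=Q_{n,A}$. Note that $nA\le S\le2nA$, so $\ln S\le w\le\ln S+2$.

\begin{observation}\label{obs:popular}
If a set contains at least $4n/w^2$ variables, then at least $m$ classes each contain at least $2n/w^6$ of them.
\end{observation}

Indeed, the classes with fewer account for at most $2n/w^2$ variables, and no class has more than $2n/d$.

\subsection{Random Assignments}

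Call a distribution on assignments \emph{admissible} if the variables are independent and $|\Pr[x_i=1]-\frac12|\le w^{-336}$ for all $i$.

\begin{lemma}\label{lem:target}
For every integer $\Delta$ with $|\Delta|\le S/w^{341}$, some admissible distribution has $\Pr[a\cdot x=b+\Delta]\ge\exp(-w^5)$. In particular, $Q$ has a solution.
\end{lemma}

\begin{proof}
The integer $b+\Delta-\sum_kc_k\lfloor n_k/2\rfloor$ has absolute value at most $|\Delta|+dA$. By (S2) with all $j_k=1$, it equals $\sum_kz_kc_k$ with $|z_k|\le2n/w^{341}+d+H$. Let each variable of $X_k$ be true with probability $(\lfloor n_k/2\rfloor+z_k)/n_k$. This is within $6/w^{337}$ of $\frac12$, so the distribution is admissible.

The number of ones in $X_k$ is binomial with the integer mean $\lfloor n_k/2\rfloor+z_k$, and this mean is a most likely value. It is therefore attained with probability at least $1/(n+1)\ge\exp(-w)$. If this happens in all $d$ classes, then $a\cdot x=b+\Delta$. \qed
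\end{proof}

We also need a standard bound of Littlewood--Offord type, proved in Appendix~\ref{app:atom}.

\begin{lemma}\label{lem:atom}
Let $I$ be a nonempty set of variables, and let $g_i$ for $i\in I$ be integers coprime to $q$. Under an admissible distribution, $\sum_{i\in I}g_ix_i$ falls in any given residue class modulo $q$ with probability at most $1/q+2/\sqrt{|I|}$. Moreover, $\sum_{i\in I}x_i$ takes any given value with probability at most $2/\sqrt{|I|}$.
\end{lemma}

\subsection{Main Theorem}

\begin{theorem}\label{thm:main}
Let $\Pi$ be a filter for $Q_{n,A}$ with $N\le w^2n$ nodes. There is a positive integer $L$ with $\ell(L)\le(1+4/w)N/n$ such that, under every admissible distribution,
\[
\Pr[\,\Pi\text{ accepts }x\text{ and }a\cdot x\equiv b\ (\mathrm{mod}\ L)\,]\le\exp(-w^6).
\]
\end{theorem}

The proof has three ingredients. First, a small program cannot keep the partial sum exactly. Early on the path of a typical assignment, the sums that reach a node already contain a long progression with a small difference.

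Second, we record at each node the residue classes that these sums fill. Up to translation, this record can only grow along a path, and it can grow only a few times. On all other edges it is simply translated by the term just read.

Third, a record with period $q$ has $q$ translates, and a typical assignment can be followed for long only if most levels have $q$ nodes to hold them. Different orbits use different nodes. So the periods add up to at most the number of nodes per level, and these periods determine $L$.

\section{Extracting a Modulus from a Filter}

Fix $\Pi$ as in Theorem~\ref{thm:main}. Note that $N\le\exp(2w)$.

\subsection{Levels}

Let $V(u)$ be the set of variables that occur on some path from the source to $u$, except that $V(\mathrm{sink})=[n]$. The \emph{level} of $u$ is $\lev(u)=|V(u)|$. Let $N_t$ be the number of nodes on level $t$.

If there is a path from $u$ to $u'$, put $I(u,u')=V(u')\setminus V(u)$. Since $\Pi$ is read-once, every path from $u$ to $u'$ tests only variables of $I(u,u')$. Let $Y(u,u')$ be the set of assignments to $I(u,u')$ that satisfy at least one such path. An element of $Y(u,u')$ and an element of $Y(u',u'')$ together form an element of $Y(u,u'')$.

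An edge $e$ from $u$ to $u'$ that tests $x_i$ \emph{skips} the variables of $Z(e)=I(u,u')\setminus\{i\}$. It raises the level by $|Z(e)|+1$. The sets $I(u,u')$ of the edges of a source--sink path partition $[n]$. Hence a variable skipped by one of these edges is tested nowhere on the path.

Define
\[
\Sum(u)=\{a\cdot y:\ y\in Y(\mathrm{source},u)\},\qquad \mu(u)=\tfrac12\sum_{i\in V(u)}a_i .
\]
Then $\Sum(u)+a\cdot y\subseteq\Sum(u')$ for all $y\in Y(u,u')$. Since $\Pi$ is a filter, $b\notin\Sum(\mathrm{sink})$.

\subsection{Profiles}

Let $n_0=\lfloor n/w\rfloor$ and $D=\lfloor R/A\rfloor$. The levels $n_0,\dots,n-1$ contain at least $(1-2/w)n/D$ disjoint intervals of $D$ levels. So one of them, the \emph{slab} $\T=\{\tau,\dots,\tau+D-1\}$, satisfies
\begin{equation}\label{eq:slab}
\sum_{t\in\T}N_t\le\frac{ND}{(1-2/w)n}\le2w^2D.
\end{equation}
A node $u$ whose level is in the slab has the \emph{window}
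\[
\Omega(u)=\{z\in\Z:\ |z-\mu(u)|\le2R-A(\lev(u)-\tau)\}.
\]
Its radius is between $R$ and $2R$.

\begin{definition}
The \emph{profile} $\C(u)$ is the set of residue classes $c+q\Z$, with $q\in[J]$, such that $(c+q\Z)\cap\Omega(u)\subseteq\Sum(u)$.
\end{definition}

A profile has at most $J^2$ elements. We write $\C(u)+\delta$ for the result of translating each of them by $\delta$.

\begin{lemma}\label{lem:mono}
If $u$ and $u'$ are in the slab and $y\in Y(u,u')$, then $\C(u)+a\cdot y\subseteq\C(u')$.
\end{lemma}

\begin{proof}
All coefficients are at most $2A$, so $a\cdot y$ is within $A(\lev(u')-\lev(u))$ of $\mu(u')-\mu(u)$. Thus $\Omega(u')-a\cdot y\subseteq\Omega(u)$. If $C\in\C(u)$ and $z\in(C+a\cdot y)\cap\Omega(u')$, then $z-a\cdot y\in C\cap\Omega(u)\subseteq\Sum(u)$. It follows that $z\in\Sum(u')$. \qed
\end{proof}

Let $O(u)$, the \emph{orbit} of $u$, be the set of all translates of $\C(u)$, and let $\per(u)=|O(u)|$. Then $\C(u)+\delta=\C(u)$ exactly when $\per(u)$ divides $\delta$. In particular, $\per(u)$ divides $\lcm(1,\dots,J)$. By (S1) it is coprime to every coefficient.

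Call $u$ \emph{full} if at least $\per(u)$ nodes on its level have their profiles in $O(u)$. For $t\in\T$, let $L_t$ be the least common multiple of the periods of the full nodes on level $t$, with $L_t=1$ if there are none. Define $L$ as the least common multiple of all prime powers that divide $L_t$ for at least $(1-1/w)D$ levels $t\in\T$. This number depends only on $\Pi$.

\begin{example}
Let $A=1$, and let $\Pi$ guess whether to count the ones modulo $2$ or modulo $3$. Each level of the slab has five nodes. The profile of the node for residue $c$ modulo $p$ consists of the classes, with modulus at most $J$, that lie inside $c+p\Z$. Its period is $p$. All five nodes are full, so $L=6$ and $\ell(L)=5$.
\end{example}

\begin{lemma}\label{lem:cost}
$\ell(L)\le(1+4/w)N/n$.
\end{lemma}

\begin{proof}
Distinct orbits are disjoint, so the sizes of the distinct orbits of the full nodes on level $t$ add up to at most $N_t$. Hence $\ell(L_t)\le N_t$. If $p^e$ is a maximal prime power dividing $L$, then $p$ contributes at least $p^e$ to $\ell(L_t)$ for at least $(1-1/w)D$ levels. Thus $(1-1/w)D\,\ell(L)\le\sum_{t\in\T}N_t$, and (\ref{eq:slab}) gives the claim. \qed
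\end{proof}

\subsection{Typical Assignments}

We define two kinds of unlikely events. Put
\[
h=w^{12},\qquad B=wdF=w^{85},\qquad r=\lfloor n_0/B\rfloor-2 .
\]

\subsubsection{Rigid pairs.}
Let $u$ and $u'$ be joined by a path, and let $I=I(u,u')$. A class $X_k$ is \emph{rich} in $(u,u')$ if $|X_k\cap I|\ge F$. For each rich class, fix a set $G_k\subseteq X_k\cap I$ of exactly $F$ variables. The pair is \emph{rigid} for $x$ if $x_I\in Y(u,u')$ and the following holds for some rich class: among the elements of $Y(u,u')$ that agree with $x$ outside $G_k$, the assignment $x_I$ has the largest or the smallest number of ones in $G_k$.

A level $t$ is \emph{narrow} if at most $w^{17}$ nodes have their levels in $[t,t+h)$. For a shift $\sigma\in\{0,\dots,B-1\}$, the \emph{cuts} are $t_i=\sigma+iB$ for $0\le i\le r$. They satisfy $t_i+h<n_0$. If $t_{i-1}$ and $t_i$ are both narrow, a \emph{$(\sigma,i)$-pair} is a pair $(u,u')$, joined by a path, with
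\[
\lev(u)\in[t_{i-1},t_{i-1}+h),\qquad \lev(u')\in[t_i,t_i+h).
\]
For each $\sigma$ and $i$ there are at most $w^{34}$ such pairs.

\subsubsection{Chains.}
A level $t\in\T$ is \emph{thin} for an orbit $O$ if $N_t\le w^4$ and fewer than $|O|$ nodes on level $t$ have their profiles in $O$. A \emph{chain} is a sequence of nodes $v_0,v_1,\dots,v_{w^{11}}$ in the slab such that, for each $i\ge1$:
\begin{itemize}
\item there is a path from $v_{i-1}$ to $v_i$, and $\C(v_i)\in O(v_0)$;
\item $v_i$ lies on the $(iw^{17})$-th level after $\lev(v_0)$ that is thin for $O(v_0)$.
\end{itemize}
The assignment $x$ \emph{follows} the chain if $\C(v_i)=\C(v_{i-1})+a\cdot x_{I(v_{i-1},v_i)}$ for all $i\ge1$.

\begin{definition}
Write $s(u)=a\cdot x_{V(u)}$. The assignment $x$ is \emph{typical} if the following hold.
\begin{enumerate}
\item[(T1)] $|s(u)-\mu(u)|\le R/3$ for every node $u$.
\item[(T2)] In every set $Z(e)\cap X_k$ with at least $w^7$ elements, at least a quarter of the variables are true and at least a quarter are false.
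\item[(T3)] There is no shift $\sigma$ for which one can choose rigid $(\sigma,i)$-pairs for $\lceil r/2\rceil$ different indices $i$, with pairwise disjoint sets $I(u,u')$.
\item[(T4)] $x$ follows no chain.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:typical}
Under every admissible distribution, $x$ is typical with probability at least $1-\exp(-w^6)$.
\end{lemma}

\begin{proof}
We bound the probability that each condition fails.

(T1) The mean of $s(u)$ is within $2Anw^{-336}\le R/6$ of $\mu(u)$. By Hoeffding's inequality the failure probability is at most $2N\exp(-n/(72w^{670}))$.

(T2) There are at most $N^2nd$ such sets. By Hoeffding's inequality each fails with probability at most $2\exp(-w^7/20)$.

(T3) Fix a pair and a rich class, and condition on the variables outside $G_k$. The largest and the smallest number of ones are then two fixed values. By Lemma~\ref{lem:atom}, the pair is therefore rigid with probability at most $4d/\sqrt F=4w^{-36}$. Rigidity depends only on the variables of $I(u,u')$, so pairs with disjoint sets are independent. A union bound over the shift, the indices and the pairs gives
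\[
B\,2^r\,(w^{34}\cdot4w^{-36})^{\lceil r/2\rceil}\le B(4/w)^r .
\]

(T4) Fix $v_0$ and let $q=\per(v_0)$. The levels of all the $v_i$ are then determined. For a fixed chain, the $i$-th equation prescribes the residue of $a\cdot x_{I(v_{i-1},v_i)}$ modulo $q$. The sets $I(v_{i-1},v_i)$ are disjoint, and each has at least $w^{17}$ elements. By Lemma~\ref{lem:atom}, the equations hold independently, each with probability at most $1/q+2w^{-8.5}$.

Since the level of $v_i$ is thin, the number $\nu_i$ of candidates for $v_i$ is at most $\min(q-1,w^4)$. Hence
\[
\nu_i\Big(\frac1q+2w^{-8.5}\Big)\le1-\frac1{w^4+1}+2w^{-4.5}\le1-\frac1{2w^4}.
\]
Summing over all chains, (T4) fails with probability at most
\[
N\big(1-1/(2w^4)\big)^{w^{11}}\le N\exp(-w^7/2).
\]

Since $N\le\exp(2w)$, $n\ge w^{700}$ and $r\ge w^{600}$, the four bounds add up to less than $\exp(-w^6)$. \qed
\end{proof}

\subsection{The Path of a Typical Assignment}

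Fix a typical $x$ that $\Pi$ accepts, and a source--sink path $\pi$ that $x$ satisfies. Condition (T1) at the sink gives
\begin{equation}\label{eq:near}
|b-a\cdot x|\le R/3+1/2 .
\end{equation}
Call an edge \emph{long} if it skips at least $h$ variables.

\begin{lemma}\label{lem:long}
The long edges of $\pi$ skip fewer than $8n/w^2$ variables in total.
\end{lemma}

\begin{proof}
Suppose not. For a long edge $e$, the sets $Z(e)\cap X_k$ with fewer than $w^7$ elements hold at most $w^{11}\le|Z(e)|/2$ variables. So at least $4n/w^2$ skipped variables lie in sets to which (T2) applies. By Observation~\ref{obs:popular}, there are $m$ classes that each contain at least $n/(2w^6)$ true and at least $n/(2w^6)$ false variables not tested on $\pi$.

By (\ref{eq:near}) and (S2) with all $j_k=1$, we can write $b-a\cdot x=\sum z_kc_k$ over these classes, with $|z_k|\le R/A+H\le n/(2w^6)$. Flipping $|z_k|$ suitable untested variables in each class turns $x$ into a solution of $Q$ that still satisfies $\pi$. This is a contradiction. \qed
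\end{proof}

\begin{lemma}\label{lem:flex}
There are $q_0\in[J]$ and a node $u^*$ of $\pi$ with $\lev(u^*)<n_0$ such that the following holds for $u=u^*$ and for every later node $u$ of $\pi$:
\[
s(u)+\Delta\in\Sum(u)\quad\text{for all }\Delta\in q_0\Z\text{ with }|\Delta|\le3R .
\]
\end{lemma}

\begin{proof}
Call a level $t<n_0$ \emph{good} if it is narrow and $\pi$ has a node with level in $[t,t+h)$. At most $Nh/w^{17}\le n/w^3$ levels are not narrow. If $\pi$ has no node in $[t,t+h)$, then $t$ lies strictly between the levels of the ends of a long edge of $\pi$. By Lemma~\ref{lem:long}, fewer than $8n/w^2$ levels are of this kind. So at most $9n/w^2$ levels below $n_0$ are not good.

Different shifts have disjoint sets of cuts. Hence for some $\sigma$, at most $9n/(w^2B)\le r/12$ cuts are not good. For a good cut $t_i$, let $u_i$ be the first node of $\pi$ with level at least $t_i$. For at least $5r/6$ indices $i$, both $t_{i-1}$ and $t_i$ are good, and then $(u_{i-1},u_i)$ is a $(\sigma,i)$-pair. These pairs have disjoint sets of variables. By (T3), at least $r/3$ of them are not rigid. Call these the \emph{segments}, and let $u^*$ be the end of the last one.

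A segment has between $B-h$ and $B+h$ variables. At most $dF=B/w$ of them belong to classes that are not rich in it. So the number of variables that lie in a segment in which their class is rich is at least
\[
(r/3)(B-h-B/w)\ge n/(4w)\ge4n/w^2 .
\]
By Observation~\ref{obs:popular}, there is a set $K$ of $m$ classes that each have at least $2n/w^6$ of these variables. Each class in $K$ is then rich in at least $n/(w^6B)=n/w^{91}$ segments. Greedily give each $k\in K$ its own $\lfloor n/w^{93}\rfloor$ segments in which it is rich, using no segment twice.

Consider a segment $(u,u')$ given to $k$. It is not rigid, so $Y(u,u')$ contains two assignments that differ from $x$ only in $G_k$, one with $j^+$ more ones and one with $j^-$ fewer, for some $j^+,j^-\in[F]$. There are only $J$ possible pairs $(j^+,j^-)$, so at least $n/w^{254}$ of the segments given to $k$ share the same pair. For that pair, put $j_k=j^+j^-\le J$.

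Let $0\le z\le n/w^{334}$ be an integer. Raising the count in $zj^-$ of these segments adds $zj_kc_k$ to the sum, and lowering it in $zj^+$ of them subtracts $zj_kc_k$. Changes in different segments can be combined, so
\[
s(u^*)+\sum_{k\in K}z_kj_kc_k\in\Sum(u^*)\qquad\text{whenever all }|z_k|\le n/w^{334}.
\]
Since $3R/A+H\le n/w^{334}$, property (S2) supplies $q_0$ and proves the claim for $u^*$. Continuing along $\pi$ with the values of $x$ proves it for the later nodes. \qed
\end{proof}

\begin{lemma}\label{lem:skip}
The edges of $\pi$ after $u^*$ skip fewer than $J$ variables in total.
\end{lemma}

\begin{proof}
Otherwise, take $q_0$ of these variables. Flipping one changes the sum by a unit modulo $q_0$, by (S1). Adding $\{0,g\}$, for a unit $g$, enlarges every nonempty proper subset of $\Z/q_0\Z$. So flipping a suitable subset changes the sum by some $\delta\equiv b-a\cdot x\pmod{q_0}$, where $|\delta|\le2AJ$.

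Now $\Delta=b-a\cdot x-\delta$ is a multiple of $q_0$ with $|\Delta|\le3R$. Reach $u^*$ with the sum $s(u^*)+\Delta$, by Lemma~\ref{lem:flex}, and follow the rest of $\pi$ with the flipped values. This gives $b\in\Sum(\mathrm{sink})$, a contradiction. \qed
\end{proof}

\begin{lemma}\label{lem:full}
The path $\pi$ has full nodes on at least $(1-1/w)D$ levels of the slab.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:skip}, $\pi$ misses fewer than $J$ levels of the slab. By Lemma~\ref{lem:mono}, $|\C(u)|$ never decreases along $\pi$ inside the slab, so it increases at most $J^2$ times. Cut this part of $\pi$ at each edge that skips a variable or increases $|\C(u)|$. This leaves at most $2J^2$ \emph{runs}.

The nodes of a run lie on consecutive levels. For any two of them, $u$ before $u'$, the inclusion in Lemma~\ref{lem:mono} is between sets of equal size. Therefore
\[
\C(u')=\C(u)+a\cdot x_{I(u,u')} ,
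\]
and all nodes of the run have the same orbit. Suppose that the run passed, after its first node, through $w^{28}$ levels that are thin for this orbit. It would then contain a chain that $x$ follows, contrary to (T4). So each run has at most $w^{28}$ nodes on such levels.

A node that is not full lies on a level that is thin for its orbit, or on a level with $N_t>w^4$. By (\ref{eq:slab}), at most $2D/w^2$ levels of the slab are of the second kind. Thus the number of levels of the slab on which $\pi$ has no full node is at most
\[
J+2J^2w^{28}+2D/w^2\le D/w ,
\]
where we used $D\ge w^{364}$. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

By Lemmas~\ref{lem:cost} and~\ref{lem:typical}, it is enough to show that $a\cdot x\not\equiv b\pmod L$ for the assignment $x$ fixed above.

Let $v_1,\dots,v_f$ be the full nodes of $\pi$, in order, and put $g_i=\gcd(\per(v_1),\dots,\per(v_i))$. Every prime power dividing $g_f$ divides $L_t$ on each of the $f$ levels of these nodes. By Lemma~\ref{lem:full} and the definition of $L$, it follows that $g_f$ divides $L$.

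We claim that, for every $i$,
\begin{equation}\label{eq:ind}
s(v_i)+z+q_0\Z\in\C(v_i)\qquad\text{for all }z\in g_i\Z .
\end{equation}
By (T1), every element of $\Omega(v_1)$ is within $3R$ of $s(v_1)$. So Lemma~\ref{lem:flex} gives $s(v_1)+q_0\Z\in\C(v_1)$. The profile $\C(v_1)$ is invariant under $g_1\Z$, which proves the case $i=1$.

If (\ref{eq:ind}) holds for $i-1$, then Lemma~\ref{lem:mono} gives $s(v_i)+z+q_0\Z\in\C(v_i)$ for all $z\in g_{i-1}\Z$. The profile $\C(v_i)$ is invariant under $\per(v_i)\Z$, and $g_{i-1}\Z+\per(v_i)\Z=g_i\Z$. This proves the claim.

Suppose now that $L$ divides $z=b-a\cdot x$. Then $z\in g_f\Z$. By (T1) and (\ref{eq:near}), the integer $s(v_f)+z$ is within $R$ of $\mu(v_f)$, so it lies in $\Omega(v_f)$. By (\ref{eq:ind}) it lies in $\Sum(v_f)$. Following the rest of $\pi$ gives $b=a\cdot x+z\in\Sum(\mathrm{sink})$, a contradiction. \qed

\section{Previous Work}

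\subsection{Upper Bounds}

Translations through a single diagram, through adders and through sorters are described by E\'en and S\"orensson~\cite{ES}. The decomposition into PBMod-constraints is due to Aavani, Mitchell and Ternovska~\cite{AMT}.

For unit coefficients, the use of small primes goes back to Lupanov~\cite{Lup}, who obtained contact schemes of size $O(n\log^2n/\log\log n)$ for the elementary symmetric functions. Sinha and Thathachar~\cite{ST} extended the idea to threshold and mod functions.

\subsection{Lower Bounds}

\subsubsection{A single diagram.}
Ab\'io et al.~\cite{Abio} discuss PB-constraints that need exponentially large ordered diagrams. Bounds of this type do not carry over to conjunctions, as Proposition~\ref{prop:upper} shows for equalities.

\subsubsection{Rectangles.}
Cutting a nondeterministic program into product sets, as we do with the sets $Y(u,u')$, is a standard technique~\cite{BRS}. Counting rectangles across one fixed partition of the variables cannot prove our results. The non-solutions of $Q$ are covered by $O(\log S)$ rectangles, since it suffices to guess a binary digit in which two numbers differ. We need about $\Lambda$ nodes per level.

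\subsubsection{Programs that read variables repeatedly.}
Ajtai et al.~\cite{Ajtai} and Alon and Maass~\cite{AM} proved lower bounds of orders $n\log n/\log\log n$ and $n\log n$ for symmetric functions in branching programs of restricted width. Their programs may read variables many times and pass information between passes, so their results and ours are incomparable.

\subsubsection{Counting in a stream.}
Wang~\cite{Wang} proved that deterministic read-once programs need width $\Omega(n)$ to count the ones within $n/3$. His proof labels each node with the interval of counts that reach it and follows a potential. He credits this labelling to Ajtai, Braverman et al.~\cite{ABJ}. Our profiles are an arithmetic version of it. A filter need not estimate the sum at all, so those bounds do not apply here.

\subsubsection{Finite automata.}
Chrobak~\cite{Chr} showed that a nondeterministic automaton over one letter is equivalent to a tail followed by a choice of cycles. Landau's function governs the cost of determinizing such automata. This is the model for Theorem~\ref{thm:main}. Kupferman and Mosheiff~\cite{KM} studied when an automaton is an intersection of smaller ones. An automaton repeats the same transitions, which permits pumping. In our programs every level may be different, and the order of the variables may be guessed.

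\subsection{Summary}

Table~\ref{tab} compares the construction of~\cite{AMT} with the bounds of the next section. We know of no earlier lower bound for this problem that is of larger order than $n\log S$.

\begin{table}
\caption{Decompositions of $Q_{n,A}$, up to factors $1+o(1)$}\label{tab}
\centering
\begin{tabular}{l@{\quad}l@{\quad}l@{\quad}l}
\hline
Measure & Congruences & Lower bound & Condition\\
\hline
Total size for $Q$ & $n\Lambda$ & $n\Lambda$ & none\\
Largest width for $Q$ & $\ln S$ & $\ln S$ & at most $\exp(\ln^5S)$ diagrams\\
Total size for $Q[M]$ & $n\ell(M)$ & $n\ell(M)$ & $\ell(M)\le(1-\varepsilon)\Lambda$\\
\hline
\end{tabular}
\end{table}

\section{Performance of Decompositions}

In this section $\varepsilon\in(0,1)$ is fixed and $n$ is sufficiently large in terms of $\varepsilon$. As before, $Q=Q_{n,A}$ with $A=1$ or $n\le A\le\exp(n^{1/1000})$.

Since $\ln\Lambda\le2\ln\ln S$, Landau's theorem (\ref{eq:landau}) gives
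\begin{equation}\label{eq:small}
\ell(L)\le(1-\varepsilon/2)\Lambda\quad\Longrightarrow\quad L\le S^{1-\varepsilon/5}\le S/w^{341}.
\end{equation}

\subsection{Total Size}

\begin{theorem}\label{thm:total}
Every read-once program that accepts exactly the non-solutions of $Q$ has more than $(1-\varepsilon)n\Lambda$ nodes. Consequently, the minimum number of nodes of such a program and the minimum total size of a decomposition of $Q$ are both
\[
(1+o(1))\,\frac{n\ln^2S}{2\ln\ln S}.
\]
\end{theorem}

\begin{proof}
Suppose that such a program has at most $(1-\varepsilon)n\Lambda\le w^2n$ nodes. It is a filter, and Theorem~\ref{thm:main} gives a modulus $L$ with $\ell(L)\le(1-\varepsilon/2)\Lambda$. By (\ref{eq:small}) and Lemma~\ref{lem:target}, some admissible distribution has $a\cdot x=b+L$ with probability at least $\exp(-w^5)$.

All these assignments are non-solutions, so the program accepts them. They also satisfy $a\cdot x\equiv b\pmod L$. This contradicts Theorem~\ref{thm:main}. The second statement follows from Observation~\ref{obs:filter} and Proposition~\ref{prop:upper}. \qed
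\end{proof}

For $A=1$ we have $S=n$, which gives the bound for $x_1+\dots+x_n\ne\lfloor n/2\rfloor$ stated in the abstract.

\subsection{Size of the Largest Diagram}

One might hope to use narrower diagrams at the price of using many more of them. With no limit on their number this is trivially possible, by excluding the non-solutions one at a time. Polynomially many are not enough.

\begin{theorem}\label{thm:largest}
Every decomposition of $Q$ into at most $\exp(\ln^5S)$ diagrams contains one of size at least $(1-\varepsilon)n\ln S$, and hence of width at least $(1-\varepsilon)\ln S$.
\end{theorem}

\begin{proof}
Suppose that all diagrams are smaller. Turn each non-constant diagram into a filter by Observation~\ref{obs:filter}. Theorem~\ref{thm:main} gives each filter a modulus of cost at most $y=(1-\varepsilon/2)\ln S$. All these moduli divide $L=\lcm(1,\dots,\lfloor y\rfloor)$, and $L\le S^{1-\varepsilon/3}\le S/w^{341}$.

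Take the distribution of Lemma~\ref{lem:target} for $\Delta=L$. Every assignment with $a\cdot x=b+L$ is accepted by one of the filters, and its sum is congruent to $b$ modulo the modulus of that filter. A union bound gives $\exp(-w^5)\le\exp(w^5)\exp(-w^6)$, which is false. \qed
\end{proof}

\subsection{PBMod-Constraints}

Lemma~2 of~\cite{AMT} splits a PBMod-constraint along a factorization of its modulus. The next theorem shows that, for the constraints $Q[M]$ with moduli of small cost, no other decomposition is asymptotically smaller.

\begin{theorem}\label{thm:mod}
Let $M\ge2$ satisfy $\ell(M)\le(1-\varepsilon)\Lambda$. Every read-once program that accepts exactly the non-solutions of $Q[M]$ has at least $(1-4/w)n\ell(M)$ nodes. Consequently, the minimum total size of a decomposition of $Q[M]$ is $(1+o(1))n\ell(M)$.
\end{theorem}

\begin{proof}
Such a program is a filter for $Q$. If it has fewer nodes, Theorem~\ref{thm:main} gives a modulus $L$ with $\ell(L)<\ell(M)$. Then $M$ does not divide $L$, so the program accepts every assignment with $a\cdot x=b+L$. By (\ref{eq:small}) and Lemma~\ref{lem:target}, this contradicts Theorem~\ref{thm:main}. The second statement follows from Observation~\ref{obs:filter} and Proposition~\ref{prop:upper}. \qed
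\end{proof}

\section{Conclusion and Future Work}

For the constraints $Q_{n,A}$, splitting by the first primes is asymptotically the best decomposition into read-once diagrams. It minimizes the total size, and among decompositions with at most $\exp(\ln^5S)$ parts it minimizes the largest width. On these constraints, a small filter detects almost nothing that congruences of the same total size do not detect. An asymptotically smaller translation therefore has to leave this model, for example by sharing auxiliary variables between the parts.

Three questions remain. Our proof needs $\ln A\le n^{1/1000}$ and very large $n$, and we do not know the optimal size when the coefficients have about $n$ bits. Our constraints have few distinct coefficients, and we have not treated independent random coefficients. Finally, the divide-and-conquer translation of~\cite{AMT} follows a tree instead of a path. It would be interesting to know whether Theorem~\ref{thm:largest} extends to parts of that shape.

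\appendix

\section{Lemma~\ref{lem:spread} (Proof)}\label{app:spread}

Let $A\ge n$ and $E=w^{166}$. By the prime number theorem, $[A,2A]$ contains at least $A/(2w)$ primes. Choose $c_1,\dots,c_d$ independently and uniformly among them. Since $A>J$, property (S1) holds.

Fix $k_0\in[d]$, condition on $p=c_{k_0}$, and fix $\xi\in[p-1]$. Call $k\ne k_0$ \emph{bad} if $\|\xi jc_k/p\|<1/E$ for some $j\in[J]$. For each $j$, the number $\xi j$ is invertible modulo $p$. So at most $2p/E+1\le5A/E$ residues of $c_k$ satisfy this inequality, and each has at most two representatives in $[A,2A]$. Hence each $k$ is bad, independently, with probability at most
\[
J\cdot\frac{10A}{E}\cdot\frac{2w}{A}=\frac{20}{w^5}\le\frac1{2d}.
\]
The probability that at least $m/2$ indices are bad is therefore at most $2^{-m/2}$. Since $2Ad\,2^{-m/2}<1$, some list has fewer than $m/2$ bad indices for every $k_0$ and every $\xi$. We verify (S2) for this list.

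Given $K$ and the $j_k$, pick any $k_0\in K$, and put $p=c_{k_0}$ and $q=j_{k_0}$. For $k\in K\setminus\{k_0\}$, let $y_k$ be independent and uniform in $\{0,\dots,E-1\}$, and let $U=\sum_{k\ne k_0}y_kj_kc_k$. For real $\alpha\notin\Z$, summing a geometric series gives
\[
|\mathbb{E}\exp(2\pi\mathrm{i}\,y_k\alpha)|\le\frac1{2E\|\alpha\|}.
\]
For each $\xi\in[p-1]$, at least $m/2-1$ indices in $K\setminus\{k_0\}$ are not bad. Hence $|\mathbb{E}\exp(2\pi\mathrm{i}\,\xi U/p)|\le2^{1-m/2}<1/p$. By Fourier inversion, $U$ takes every residue modulo $p$.

So if $q$ divides $\Delta$, we can write $\Delta/q=y_0p+\sum_{k\ne k_0}y_kj_kc_k$ with integers $0\le y_k<E$ and $|y_0|\le|\Delta|/A+2mEJ$. Multiply by $q$, and take $z_{k_0}=y_0$ and $z_k=qy_k$ for $k\ne k_0$. Since $2mEJ=2w^{328}\le H$, this proves (S2). \qed

\section{Lemma~\ref{lem:atom} (Proof)}\label{app:atom}

Let $\theta\in[\frac14,\frac34]$. Since $|\sin\pi\alpha|\ge2\|\alpha\|$,
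\[
|1-\theta+\theta\exp(2\pi\mathrm{i}\alpha)|^2=1-4\theta(1-\theta)\sin^2\pi\alpha\le\exp(-2\|\alpha\|^2).
\]
Put $k=|I|$. By Fourier inversion and the inequality of arithmetic and geometric means, the probability of any residue class is at most
\[
\frac1q\sum_{\xi=0}^{q-1}\prod_{i\in I}\exp(-\|\xi g_i/q\|^2)
\le\frac1k\sum_{i\in I}\frac1q\sum_{\xi=0}^{q-1}\exp(-k\|\xi g_i/q\|^2).
\]
Multiplication by $g_i$ permutes the residues modulo $q$, so the right-hand side equals
\[
\frac1q\sum_{\xi=0}^{q-1}\exp(-k\|\xi/q\|^2)\le\frac1q+2\int_0^\infty\exp(-ky^2)\,dy\le\frac1q+\frac2{\sqrt k}.
\]
The second claim follows by taking all $g_i=1$ and letting $q$ tend to infinity. \qed

\end{document}
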